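# A CAPACITANCE FORMULA FOR THE FEASIBILITY OF MULTI-GROUP MULTICAST BEAMFORMING WITH UNIFORM LINEAR ARRAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many antennas a uniform linear array needs to send co-channel multicast streams to $S$ disjoint angular sectors. Propagation is far-field and line-of-sight, transmit power is unrestricted, and each of the $G\ge2$ groups has one signal to interference plus noise ratio (SINR) target, of at least 0 dB. We view the sectors as conductors on the unit circle, and define $F$ by summing, over all pairs of groups, their mutual capacitance times an elliptic modulus of their targets. We prove that $N$ antennas suffice if $N-1>F+2(S-2)$ and do not suffice if $N-1\le F-(S-2)$. The error terms are independent of the targets, the sector widths and the gaps, and an error of order $S$ is unavoidable. This extends the Zolotarev degree equation of elliptic filters to any number of competing signals. It also determines the exponential rate at which the best common SINR grows with $N$.

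## 1. INTRODUCTION

Consider a uniform linear array of $N$ antennas, with Vandermonde steering vector $\mathbf h(\theta)=[1\ e^{j\theta}\ \cdots\ e^{j(N-1)\theta}]^T$. We identify the angle $\theta$ with the point $e^{j\theta}$ of the unit circle. The receivers lie in *sectors* $I_1,\dots,I_S$. These are pairwise disjoint closed arcs of positive length, numbered in cyclic order and separated by open *gaps*. Sector $i$ subscribes to stream $g(i)\in\{1,\dots,G\}$, where $G\ge 2$ and every stream has a subscriber. Let $E_k$ be the union of the sectors of group $k$, and let $E=\cup_kE_k$. For targets $c_k$ and noise power $\sigma^2>0$, the design problem is

$\mathcal{RV}$:
$$\min_{\{\mathbf w_k\in\mathbb C^N\}}\ \sum_{k=1}^G\|\mathbf w_k\|_2^2$$
$$\text{s.t.}:\quad \frac{|\mathbf w_k^H\mathbf h(\theta)|^2}{\sum_{l\ne k}|\mathbf w_l^H\mathbf h(\theta)|^2+\sigma^2}\ge c_k,\quad\forall\theta\in E_k,\ \forall k.$$

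Sectors arise when each receiver's direction is known only to within $\pm\Delta$ and overlapping intervals of the same group are merged.

Karipidis, Sidiropoulos and Luo [6, 7] showed that Vandermonde multicast problems, including those with angular uncertainty, are semidefinite programs in the autocorrelations of the beamformers. A given instance can therefore be tested numerically. The reformulation does not say how large the array must be for a solution to exist, or how this size depends on the layout of the groups. We address that question.

For unicast to exactly known channels, the feasible targets are described in [5]. For two groups, the question concerns the single rational function $\mathbf w_1^H\mathbf h/\mathbf w_2^H\mathbf h$ and is an instance of Zolotarev's third problem. Zolotarev [13] solved that problem for two intervals, which gives the order formula of elliptic filters. Gonchar [4] found the exponential rate for two general sets in terms of condenser capacity. Later work treats the structure of multiband solutions [2], explicit bounds [10] and computation [12]. All of this concerns two sets and one ratio. With three or more groups, each beam must dominate all the others on its own set, and the ratios are coupled. We know of no earlier formula in that case, even for the exponential rate.

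We show that the coupled problem has, up to $O(S)$ antennas, the cost of a weighted sum of two-sector problems. The weights are the mutual capacitances of the whole configuration. The proof uses the oscillating polynomials of Chebyshev and Karlin [8] and potential theory as in [4]. Bounding the error through the location of the zeros of an extremal polynomial is in the spirit of [3]. The new steps are to make all $S$ polynomials oscillate simultaneously (Lemma 4), and to evaluate exactly a total variation that controls the error (Lemma 5).

## 2. FEASIBILITY IN THE MULTI-GROUP VANDERMONDE CASE

Let $\mathcal T_n$ denote the cone of nonnegative trigonometric polynomials of degree at most $n$. By the Fejér–Riesz theorem, $\mathcal T_{N-1}$ is the set of beam patterns $|\mathbf w^H\mathbf h|^2$. Since the patterns can be scaled up, $\mathcal{RV}$ is feasible if and only if there are $B_1,\dots,B_G\in\mathcal T_{N-1}$ with
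$$B_k>c_k\sum_{l\ne k}B_l\quad\text{on }E_k,\quad\forall k. \tag{1}$$

Let $\omega_i$ be the continuous function on the Riemann sphere that is harmonic outside $E$, equals 1 on $I_i$, and vanishes on the other sectors. The mutual capacitances of two distinct sectors, and of two distinct groups, are
$$\kappa_{im}:=-\frac1{2\pi}\int_{\mathbb C}\nabla\omega_i\cdot\nabla\omega_m\,dA>0,\qquad C_{kl}:=\sum_{g(i)=k,\ g(m)=l}\kappa_{im}.$$
They depend only on the sectors.

With $K$ the complete elliptic integral of the first kind, the Grötzsch modulus is
$$\mu(r):=\frac\pi2\,\frac{K(\sqrt{1-r^2})}{K(r)},\qquad \mu(1):=0.$$
It is continuous and strictly decreasing on $(0,1]$, and $\ln(1/r)\le\mu(r)<\ln(4/r)$ [9]. Define
$$F:=\sum_{k<l}C_{kl}\ \mu\!\left(\frac1{\sqrt{c_kc_l}}\right). \tag{2}$$
The main result is the following.

**Claim 1** *Let $c_k\ge1$ for all $k$. Problem $\mathcal{RV}$ is feasible if*
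$$N-1>F+2(S-2),$$
*and it is infeasible if*
$$N-1\le F-(S-2).$$

For $S=2$ this is an exact criterion, equivalent to Zolotarev's. In general, putting $C_k:=\frac12\sum_{l\ne k}C_{kl}$ gives
$$\sum_kC_k\ln c_k\le F<\sum_kC_k\ln(4c_k).$$
For fixed sectors, the feasible targets above 0 dB therefore form a simplex on the decibel scale, up to an offset that is bounded as $N$ grows.

We derive Claim 1 from an auxiliary problem, in which every sector has its own beam and interferers are considered one at a time. An *isolation matrix* $\gamma$ has entries $\gamma_{im}>1$, for $i\ne m$, such that
$$\gamma_{pm}\le\gamma_{pi}\gamma_{im}\quad\text{for distinct }p,i,m. \tag{3}$$
A family $P_1,\dots,P_S\in\mathcal T_n$ is *$\gamma$-isolating* if $P_i>0$ on $I_i$ for every $i$, and
$$P_i\ge\gamma_{im}P_m\quad\text{on }I_i,\quad\forall i\ne m. \tag{4}$$
We call $\gamma$ *critical for $n$* if $\mathcal T_n$ contains such a family, but contains none for which (4) is strict everywhere. Put
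$$r_{im}:=(\gamma_{im}\gamma_{mi})^{-1/2},\qquad F(\gamma):=\sum_{i<m}\kappa_{im}\,\mu(r_{im}).$$

**Claim 2** *If an isolation matrix $\gamma$ is critical for $n\ge1$, then*
$$|n-F(\gamma)|\le S-2.$$

Claim 2 is proved in Section 3. We now use it, together with two Lemmas, to prove Claim 1. The entrywise power $\gamma^t$, $t>0$, is again an isolation matrix.

**Lemma 1** *Let $\gamma$ be an isolation matrix and $n\ge1$. The exponents $t>0$ for which $\mathcal T_n$ contains a $\gamma^t$-isolating family form a nonempty bounded interval $(0,t^*]$, and $\gamma^{t^*}$ is critical for $n$.*

**Proof:** Write $I_i=[\bar\theta_i-\delta_i,\bar\theta_i+\delta_i]$ and set
$$U_i(\theta):=2+\cos(\theta-\bar\theta_i)-\cos\delta_i\in\mathcal T_1. \tag{5}$$
On $I_i$ we have $U_i\ge2>U_m$ for $m\neq i$. Thus all small $t$ are attainable, and the attainable exponents form an interval.

Normalize families so that their mean values sum to one. The normalized families lie in a compact set. If $t$ were unbounded, every member of a limit family would vanish on an arc, and hence identically. This is impossible.

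A limit as $t\uparrow t^*$ is a nonzero family satisfying (4) for $\gamma^{t^*}$. If $P_i(x)=0$ for some $x\in I_i$, then every member has a double zero at $x$. Dividing all members by $|e^{j\theta}-x|^2$ lowers the degree and, by continuity, preserves (4). After finitely many divisions the family is isolating. Finally, strict inequalities would allow $t>t^*$. □

The next Lemma passes from individual interferers to their sum.

**Lemma 2** *There are $\Phi_1,\dots,\Phi_S\in\mathcal T_{S-2}$, positive on $E$, with $\Phi_i\ge\sum_{m\ne i}\Phi_m$ on $I_i$ for every $i$.*

**Proof:** Choose $x_0<\dots<x_S=x_0+2\pi$ with $I_i\subset(x_{i-1},x_i)$, and let
$$f_i(\theta):=\cot\frac{\theta-x_{i-1}}2-\cot\frac{\theta-x_i}2=-\frac{\sin\frac{x_i-x_{i-1}}2}{\sin\frac{\theta-x_{i-1}}2\,\sin\frac{\theta-x_i}2}.$$
Then $\sum_if_i=0$, while $f_i$ is positive on $I_i$ and negative on the other sectors. Hence $f_i=\sum_{m\ne i}|f_m|$ on $I_i$, so that $f_i^2\ge\sum_{m\ne i}f_m^2$ there. Take $\Phi_i:=f_i^2\prod_{p=1}^S\sin^2\frac{\theta-x_p}2$. □

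**Proof of Claim 1:** Let $\gamma^0_{im}$ equal $c_{g(i)}$ if $g(i)\ne g(m)$, and 1 otherwise. These numbers satisfy (3). Indeed, if $g(p)\ne g(m)$, then one of $\gamma^0_{pi},\gamma^0_{im}$ equals $c_{g(p)}$ and the other is at least 1. So for $\eta>0$, the entries $\gamma_{im}:=(1+\eta)\gamma^0_{im}$ form an isolation matrix. We have $F(\gamma)>F$, and $F(\gamma)\to F$ as $\eta\to0$. Note also that $F(\gamma^t)$ is strictly increasing in $t$.

*Feasibility:* Put $n:=N-1-(S-2)$. By hypothesis $n>F+S-2$, so $n\ge1$. Choose $\eta$ with $n>F(\gamma)+S-2$. Lemma 1 and Claim 2 give
$$F(\gamma^{t^*})\ge n-(S-2)>F(\gamma).$$
Thus $t^*>1$, and there is a $\gamma$-isolating family $\{P_i\}$ in $\mathcal T_n$. Define $B_k:=\sum_{g(i)=k}\Phi_iP_i\in\mathcal T_{N-1}$. On a sector $I_i$ of group $k$,
$$c_k\sum_{l\ne k}B_l=\sum_{g(m)\ne k}\Phi_m\,c_kP_m<P_i\sum_{g(m)\ne k}\Phi_m\le P_i\Phi_i\le B_k .$$
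This is (1).

*Infeasibility:* Suppose that (1) holds, and put $n:=N-1$. Constants cannot satisfy (1), so $n\ge1$. For small $\epsilon>0$, the family $P_i:=B_{g(i)}+\epsilon U_i$ satisfies $P_i>\gamma^0_{im}P_m$ on $I_i$ for all $m\ne i$. By compactness it is $\gamma$-isolating for small $\eta$. Hence $t^*\ge1$, and Claim 2 yields
$$n\ge F(\gamma^{t^*})-(S-2)>F-(S-2).\qquad\square$$

## 3. DEGREE EQUATION FOR SEVERAL SECTORS

The proof of Claim 2 rests on three Lemmas. The first is classical (cf. [8]). We include a proof because we need the strict inequality.

**Lemma 3** *Let $A$ be an infinite compact subset of $(x_0,x_0+2\pi)$, let $W>0$ be continuous on $A$, and let $n\ge1$. There are $Q\in\mathcal T_n$, with $Q\le W$ on $A$, and points*
$$y_0<z_1<y_1<\dots<z_n<y_n$$
*such that $y_a\in A$, $Q(y_a)=W(y_a)$ and $Q(z_a)=0$. Moreover, if $P\in\mathcal T_n$, $P\le W$ on $A$ and $P\ne Q$, then $P<Q$ on $(y_n,y_0+2\pi)$.*

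**Proof:** Consider the functions
$$q(\theta)=\sin^n\tfrac{\theta-x_0}2\ \tau\!\left(\cot\tfrac{\theta-x_0}2\right),$$
where $\tau$ is a real polynomial of degree at most $n$. Choose the monic $\tau$ of degree $n$ that minimizes $\max_A|q|/\sqrt W$, and rescale so that this maximum is 1. By Chebyshev's alternation theorem, $q=\pm\sqrt W$ with alternating signs at $n+1$ points $y_a\in A$. Take $Q:=q^2$.

Write $P=|\psi|^2$, with $\psi$ in the complex span of $e^{j(a-n/2)\theta}$, $0\le a\le n$. This span contains $q$, and its Lagrange basis at the points $y_a$ is
$$L_a(\theta)=\prod_{b\ne a}\frac{\sin\frac{\theta-y_b}2}{\sin\frac{y_a-y_b}2}.$$
On $(y_n,y_0+2\pi)$, the function $L_a$ is nonzero and has sign $(-1)^{n-a}$. On that interval, therefore,
$$|\psi|\le\sum_a\sqrt{W(y_a)}\,|L_a|=|q|.$$
Equality at one point forces $\psi(y_a)=\zeta q(y_a)$ for all $a$, with a single unimodular $\zeta$. In that case $P=Q$. □

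Given a $\gamma$-isolating family and an index $m$, define a weight on $E\setminus I_m$ by
$$W_m:=P_p/\gamma_{pm}\quad\text{on }I_p,\qquad p\ne m.$$
By (4), $P_m\le W_m$. Let $Q_m$ be the polynomial of Lemma 3 for this weight, with $x_0\in I_m$. Conditions (3) and (4) also give
$$P_i/\gamma_{im}\le W_m\quad\text{on all of }E\setminus I_m,\quad\forall i\ne m. \tag{6}$$
This is an equality on $I_i$. On any other $I_p$, it follows from $P_i/\gamma_{im}\le P_p/(\gamma_{pi}\gamma_{im})\le P_p/\gamma_{pm}$.

**Lemma 4** *If $\gamma$ is critical for $n\ge1$, there is a $\gamma$-isolating family in $\mathcal T_n$ with $P_m=Q_m$ for every $m$.*

**Proof:** Call an index *slack* if every inequality in (4) that involves it is strict throughout its sector. Choose an isolating family with as many slack indices as possible. By criticality, some index is not slack.

Let $m$ be any non-slack index. If $P_m\ne Q_m$, then $Q_m>P_m$ on $I_m$ by Lemma 3. Replacing $P_m$ by $(1-\epsilon)Q_m$, with small $\epsilon>0$, makes $m$ slack and leaves all slack indices slack. This contradicts our choice, so $P_m=Q_m$.

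It remains to exclude slack indices. If one exists, there are neighboring sectors $I_i,I_m$ with $i$ slack and $m$ not. Since $P_m<W_m$ on $I_i$, none of the points $y_a$ of $P_m$ lies in $I_i$. Hence the arc $(y_n,y_0+2\pi)$, which contains $I_m$, also contains $I_i$. Lemma 3 and (6) now give $P_i/\gamma_{im}\le P_m$ on $I_i$. This contradicts the slackness of $i$. □

We next recall some standard potential theory [11]. We have $\sum_m\omega_m=1$ and
$$\omega_m(z)=\omega_m(\infty)+\int\ln|z-x|\,d\lambda_m(x), \tag{7}$$
where $\lambda_m$ is a finite signed measure on $E$ of total mass zero, and $\sum_m\lambda_m=0$. For $i\ne m$, the restriction $\lambda_{im}$ of $\lambda_m$ to $I_i$ is a positive measure of mass $\kappa_{im}=\kappa_{mi}$.

For $i\ne m$, define the dipole and its potential by
$$D_{im}:=\lambda_{im}-\lambda_{mi},\qquad v_{im}(z):=\int\ln|z-x|\,dD_{im}(x).$$
Each $D_{im}$ has total mass zero. Also $D_{mi}=-D_{im}$ and $\sum_{i\ne m}D_{im}=\lambda_m$, so
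$$v_{mi}=-v_{im},\qquad\sum_{i\ne m}v_{im}=\omega_m-\omega_m(\infty). \tag{8}$$
The potential of $\lambda_{im}$ is continuous, because near $I_i$ it differs from $\omega_m$ by a harmonic function. Hence $v_{im}$ is continuous.

Let $J_m$ be the closed arc that remains when $I_m$ and its two adjacent gaps are removed from the circle. Primes denote derivatives in $\theta$.

**Lemma 5** *Each $v_{im}$ is absolutely continuous on $J_m$, and*
$$\sum_m\sum_{i\ne m}\int_{J_m\setminus I_i}|v_{im}'|\,d\theta=2(S-2).$$

**Proof:** We can write
$$v_{im}(z)=\frac1{\kappa_{im}}\iint\ln\frac{|z-x|}{|z-\tilde x|}\,d\lambda_{im}(x)\,d\lambda_{mi}(\tilde x).$$
The integrand increases as $z$ moves along either arc of the circle from $x$ to $\tilde x$. Thus $v_{im}$ is smooth on each of the two open arcs between $I_i$ and $I_m$, and increases toward $I_m$. On $I_i$, (8) shows that $v_{im}$ is a constant minus the smooth function $\sum_{p\ne i,m}v_{pm}$. Absolute continuity follows.

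Let $\alpha_i,\beta_i$ be the endpoints of $I_i$. By monotonicity, the variation of $v_{im}$ outside $I_i\cup I_m$ is
$$v_{im}(\alpha_m)+v_{im}(\beta_m)-v_{im}(\alpha_i)-v_{im}(\beta_i).$$
By (8), the sum of this quantity over all ordered pairs is
$$2\sum_m\sum_{i\ne m}\big[v_{im}(\alpha_m)+v_{im}(\beta_m)\big]=4\sum_m\big(1-\omega_m(\infty)\big)=4(S-1).$$
On a gap adjacent to $I_m$, all the $v_{im}$ with $i\ne m$ increase toward $I_m$, and their sum increases by exactly 1. Removing these two gaps for every $m$ leaves $4(S-1)-2S=2(S-2)$. □

Finally, for $0<r<1$ there is an atomless probability measure $\nu_r$ on $[0,1]$ such that
$$\int\ln\frac{1-r^2su}{r|u-s|}\,d\nu_r(s)=\mu(r),\quad\forall u\in[0,1]. \tag{9}$$
It is the Green equilibrium measure of $[0,r]$ in the unit disk, rescaled to $[0,1]$. The constant value of its potential is the modulus $\mu(r)$ of the disk slit along $[0,r]$ [9, 11].

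**Proof of Claim 2:** Take the family of Lemma 4. For $i\ne m$ and $0<s<1$, define
$$H_{im}^s:=P_m-sP_i/\gamma_{im},\qquad V_{im}:=\int\ln|H^s_{im}|\,d\nu_{r_{im}}(s).$$
We evaluate $\int V_{im}\,dD_{im}$ in two ways.

*From the values on the sectors.* On $I_i$, put $u:=\gamma_{im}P_m/P_i\in[0,1]$. Then
$$|H^s_{im}|=\frac{P_i}{\gamma_{im}}|u-s|,\qquad H^s_{mi}=P_i\,(1-r_{im}^2su).$$
By (9), and then by exchanging $i$ and $m$,
$$V_{mi}-V_{im}=\tfrac12\ln\frac{\gamma_{im}}{\gamma_{mi}}+\begin{cases}\ \ \mu(r_{im})&\text{on }I_i,\\-\mu(r_{im})&\text{on }I_m.\end{cases}$$
These expressions also show that both $V_{im}$ and $V_{mi}$ are bounded on $I_i\cup I_m$. Since $\ln|H^s_{im}|$ is bounded above, Fubini's theorem applies below. Integrating against $D_{im}$ gives $2\kappa_{im}\mu(r_{im})$. Summing over unordered pairs, we obtain
$$2F(\gamma)=-\sum_m\sum_{i\ne m}\int V_{im}\,dD_{im}. \tag{10}$$

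*From the zeros.* Fix $m$. The points $y_a,z_a$ of $P_m=Q_m$ define $2n$ *cells* $[y_{a-1},z_a]$ and $[z_a,y_a]$. The cells lie in $J_m$ and do not overlap. Each cell $T$ has an endpoint $y_T\in\{y_0,\dots,y_n\}\subset E\setminus I_m$.

By (6), for every $i\ne m$,
$$H^s_{im}(y_a)\ge(1-s)W_m(y_a)>0,\qquad H^s_{im}(z_a)\le0.$$
So $H^s_{im}$ has a zero $x^s_{T,i}$ in every cell $T$. If $H^s_{im}(z_a)=0$, then $P_i$ and $P_m$ both vanish at $z_a$. That zero is then at least double, and we assign one copy to each adjacent cell.

A nonzero trigonometric polynomial of degree at most $n$ has at most $2n$ zeros, so we have found all of them. Hence $|H^s_{im}(x)|$ is a constant multiple of $\prod_T|x-x^s_{T,i}|$ on the circle. As $D_{im}$ has mass zero,
$$\int V_{im}\,dD_{im}=\int\sum_Tv_{im}(x^s_{T,i})\,d\nu_{r_{im}}(s). \tag{11}$$

*Comparison.* Since $\omega_m(y_T)=0$, (8) gives
$$\sum_m\sum_T\sum_{i\ne m}v_{im}(y_T)=-2n\sum_m\omega_m(\infty)=-2n,$$
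where $T$ runs over the cells of $P_m$. Combining this with (10) and (11),
$$2n-2F(\gamma)=\sum_m\mathbb E\sum_T\sum_{i\ne m}\big[v_{im}(x^{s_i}_{T,i})-v_{im}(y_T)\big], \tag{12}$$
where, for each $m$, the $s_i$ are independent with laws $\nu_{r_{im}}$.

Fix $m$, the $s_i$ and a cell $T$. Let $\chi_i$ be the indicator of the part of $T$ between $y_T$ and $x^{s_i}_{T,i}$. The innermost sum in (12) equals $\pm\int_T\sum_{i\ne m}\chi_iv'_{im}\,d\theta$, with a sign that depends only on $T$. Inside a sector $I_p$, (8) gives $\sum_{i\ne m}v'_{im}=0$, so there
$$\sum_{i\ne m}\chi_iv'_{im}=\sum_{i\ne m,p}(\chi_i-\chi_p)v'_{im},\qquad|\chi_i-\chi_p|\le1.$$
Consequently, both in the sectors and in the gaps,
$$\Big|\sum_{i\ne m}\chi_i(\theta)v'_{im}(\theta)\Big|\le\sum_{i\ne m:\ \theta\notin I_i}|v'_{im}(\theta)|\quad\text{a.e.}$$
The cells do not overlap, so Lemma 5 bounds the absolute value of (12) by $2(S-2)$. This proves Claim 2. □

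## 4. THE CASE OF A COMMON SINR TARGET

Suppose now that $c_k=c$ for all $k$, and put $C:=\sum_{k<l}C_{kl}$. Then $F=C\mu(1/c)$. In this case there is also a necessary condition with no error term in $S$.

**Claim 3** *If $\mathcal{RV}$ is feasible with a common target $c\ge1$, then*
$$N-1>C\operatorname{arccosh}(2c-1).$$
*The supremum $c^*(N)$ of the feasible common targets satisfies*
$$\frac14\exp\frac{N-1-2(S-2)}{C}\ \le\ c^*(N)\ \le\ \cosh^2\frac{N-1}{2C}, \tag{13}$$
*where the lower bound is asserted when its value is at least 1.*

**Proof:** Let $n:=N-1$, let the $B_k$ satisfy (1), and put $B:=\sum_kB_k$ and $\epsilon:=1/(1+c)$. On $E_k$ we have $B_k/B>1-\epsilon$, and $B_l/B\in[0,\epsilon]$ for $l\ne k$.

Let $V_k$ be the average of $\ln|B_k-sB|$ when $s$ has the arcsine law on $[0,\epsilon]$. For this law, the mean of $\ln|u-s|$ equals $\ln(\epsilon/4)$ if $u\in[0,\epsilon]$. For $u>\epsilon$ it is larger by $\operatorname{arccosh}(2u/\epsilon-1)$. Thus $V_k-V_l>\operatorname{arccosh}(2c-1)$ on $E_k$, and
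$$2C\operatorname{arccosh}(2c-1)<\sum_m\sum_{i\ne m}\int\big(V_{g(i)}-V_{g(m)}\big)\,d\lambda_{im}=-\sum_m\int V_{g(m)}\,d\lambda_m .$$
On the circle, $|B_k-sB|$ is the modulus of a nonzero algebraic polynomial with at most $2n$ zeros. By (7), a zero $z$ contributes $\omega_m(\infty)-\omega_m(z)\le\omega_m(\infty)$ to $-\int\ln|B_k-sB|\,d\lambda_m$. The right-hand side above is therefore at most $2n\sum_m\omega_m(\infty)=2n$.

This proves the first assertion and the upper bound in (13). The lower bound follows from Claim 1 and $\mu(1/c)<\ln(4c)$. □

For fixed sectors, (13) gives $c^*(N)=\Theta(e^{N/C})$. On average, each additional antenna is worth $10/(C\ln10)$ dB.

*Size of the error terms.* Let $G=S\ge3$ and $N=S-1$, and shrink the sectors to distinct points. Points have zero capacity, so all $\kappa_{im}\to0$. Choose $\theta_k\in I_k$. The $S\times S$ matrix $[\mathbf w_l^H\mathbf h(\theta_k)]_{k,l}$ has rank at most $S-1$, so it cannot be strictly diagonally dominant. This has two consequences.

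First, by the Cauchy–Schwarz inequality, the target $c=S-1$ is infeasible, although $N-1=S-2$ and $F\to0$. So the coefficient 2 in Claim 1 cannot be replaced by any number below 1.

Second, an isolation matrix with equal entries that is critical for $n=S-2$ has entries at most $(S-1)^2$. Such a matrix exists by Lemma 1, and for it $n-F(\gamma)\to S-2$. The constant in Claim 2 is therefore the best possible.

*Evenly spaced sectors.* Let each group have one sector. Suppose the sectors are equal and evenly spaced in $\theta$, and cover a fraction $\rho$ of the circle. The logarithm maps them to a periodic strip grating, whose capacitances are known [1]. In our normalization, the nonzero eigenvalues of the circulant matrix $[\int\nabla\omega_i\cdot\nabla\omega_m\,dA]$ are
$$\Lambda_a=4\sin\frac{\pi a}G\ \frac{\mathsf P_{-a/G}(\cos\pi\rho)}{\mathsf P_{-a/G}(-\cos\pi\rho)},\qquad a=1,\dots,G-1,$$
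where $\mathsf P$ is the Legendre function. Taking the trace gives $C=\frac1{4\pi}\sum_a\Lambda_a$.

For $\rho=1/2$ this is $C=\frac1\pi\cot\frac\pi{2G}$. With three groups at 30 dB we get $F\approx4.57$, and Claims 1 and 3 place the smallest feasible array between 6 and 8 antennas.

For fixed $G$ and $c>1$, the logarithmic singularity of $\mathsf P$ at $-1$ shows that the smallest feasible array has
$$N=\frac G{\pi^2}\,\mu(1/c)\,\ln\frac1{1-\rho}+O(1)\qquad\text{as }\rho\to1.$$

Thus the number of antennas grows only logarithmically as the gaps close. Such small arrays pay in power. Across a gap of width $\delta$ between groups $k$ and $l$, the difference of the two beam patterns changes by at least $2c\sigma^2$. Its magnitude is at most $N$ times the total power. By Bernstein's inequality, the total power is at least $2c\sigma^2/(\delta N(N-1))$.

## 5. CONCLUSIONS

For a uniform linear array serving $S$ disjoint line-of-sight sectors, with unrestricted power and one target of at least 0 dB per group, the feasibility threshold is given by (2) to within $O(S)$ antennas. The bounds are uniform in the geometry and the targets, and are exact for two sectors. Although all beams are coupled, the threshold is a sum over pairs of groups, and the geometry enters only through mutual capacitances. We have not determined the minimum power near the threshold, the best error constants in Claim 1, or the threshold when targets fall below 0 dB or vary within a group.
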